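# Estimation of the number of spiked eigenvalues from the smallest sample eigenvalues: sharp thresholds under gamma residual variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Ma and Lin estimate the number of spikes $K$ from the sample eigenvalues when the residual variances follow a gamma distribution with shape $\theta$ and mean $\sigma^2$. They conjecture that spikes much larger than $\log n$ suffice. We determine how far this condition can be weakened by any method that uses only the sample eigenvalues. We assume Gaussian data with $p/n\to\gamma$, known $(\sigma^2,\theta)$, uniformly distributed spike eigenvectors, and a bounded number of spikes of a known common order. If $\theta>3/2$ or $\gamma>1$, the critical spike size is $(1+o(1))(\sigma^2/\theta)\log p$. If $\theta<3/2$ and $\gamma<1$, it tends to zero polynomially: its order is $n^{1-1/\theta}$ for $\theta<1/2$, $(n\log n)^{-1}$ for $\theta=1/2$, and $n^{1/2-3/(4\theta)}$ for $1/2<\theta<3/2$. In this regime we recover $K$ from the repulsion that the spikes create among the smallest eigenvalues. The lower bounds apply to the joint law of the whole sample spectrum.

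## 1 Introduction

In the spiked covariance model (Johnstone, 2001), the number of spikes is the latent dimension of the data. Ke, Ma and Lin (2020), henceforth KML, study its estimation under unequal residual variances. Given $\Sigma$, let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, where

$$
\Sigma=\sum_{k=1}^K\mu_k\xi_k\xi_k^\top+D,\qquad D=\mathrm{diag}(d_1,\dots,d_p),\qquad d_j\overset{iid}{\sim}\mathrm{Gamma}(\theta,\theta/\sigma^2). \tag{1}
$$

The gamma parameters are shape and rate, $\mu_1\ge\dots\ge\mu_K>0$, and $\Xi=[\xi_1,\dots,\xi_K]$ has orthonormal columns. As in most of KML's simulations, we draw $\Xi$ uniformly and independently of $D$. We call an estimator *spectral* if it uses the data only through the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ of $S=n^{-1}\sum_iX_iX_i^\top$. Centering the data would only replace $n$ by $n-1$.

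KML's estimator, bulk eigenvalue matching analysis (BEMA), is spectral. It fits $(\sigma^2,\theta)$ to the middle of the spectrum and uses the fit to threshold the top eigenvalues. Their theorems concern equal or truncated variances. For Model (1) they conjecture consistency when $\mu_K\gg\log n$. We ask how small the spikes can be before every spectral estimator fails.

Three lines of work bear on this question. The first counts outliers. For bounded residual spectra this succeeds above the transition of Baik, Ben Arous and Péché (2005); see Ding, Hu and Xie (2026) for a recent procedure. For unbounded random weights, including gamma weights, Ding, Xie, Yu and Zhou (2023) show that the top noise eigenvalue follows the largest weight, so spikes must diverge to stand out. Zeng, Zeng and Zhu (2026) handle gamma noise by KML's truncation.

The second uses all the eigenvalues. Under white noise, the eigenvalue law with a subcritical spike is contiguous to the null law (Onatski, Moreira and Hallin, 2013). For bounded deterministic spectra, Dobriban (2017) finds the optimal linear spectral statistics. These results do not cover Model (1), whose residual spectrum is random, is unbounded, and accumulates at zero.

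The third uses more than the spectrum, typically the variances of individual variables (Dobriban and Owen, 2019; Landa, Zhang and Kluger, 2021; Fan, Guo and Zheng, 2022). Our lower bounds do not apply to such methods.

We find that the answer depends on the *left* tail of the gamma distribution. Put

$$
\tau_n^*=\begin{cases}n^{1-1/\theta},&0<\theta<1/2,\\ (n\log n)^{-1},&\theta=1/2,\\ n^{1/2-3/(4\theta)},&1/2<\theta<3/2.\end{cases} \tag{2}
$$

Suppose that $p/n\to\gamma$, that $K$ is bounded, and that $(\sigma^2,\theta)$ and the common order of the spikes are known. We prove matching upper and lower bounds at the following spike sizes.

| Regime | Critical spike size | Eigenvalues that attain it |
|---|---|---|
| $\gamma<1$ and $\theta<3/2$ | of order $\tau_n^*$ | the smallest |
| $\gamma>1$ or $\theta>3/2$ | $(1+o(1))(\sigma^2/\theta)\log p$ | the largest |

For example, with exponential variances and $\gamma<1$, spikes of any order above $n^{-1/4}$ can be counted exactly, although the noise eigenvalues reach order $\log p$.

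The following heuristic explains (2). The $d_j$ look locally like a Poisson process, so some pairs are very close. Spikes of size $\mu$ push apart the pairs at distance about $\mu/p$. When $\gamma<1$, sampling blurs a very small eigenvalue $x$ by only about $x/\sqrt n$, so the repulsion is visible for $x\lesssim\mu/\sqrt n$. The number of affected pairs there is about $p\mu\int t^{2\theta-2}dt$, with the integral running from $n^{-1/\theta}$ to $\mu/\sqrt n$. This is of order one at $\mu=\tau_n^*$.

Repulsion caused by a rank-one perturbation of a Poisson spectrum is known in mathematical physics (Šeba, 1990; Bogomolny, Gerland and Schmit, 2001; Aizenman, Shamis and Warzel, 2015). Our contribution is to find when it survives sampling, to recover the rank from it, and to show that no spectral method improves on the resulting rates.

Sections 2 and 3 describe two estimators. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The Appendix contains the proofs.

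## 2 Variance matching for $\theta<1$

We rescale the data so that $\sigma^2=\theta$. The $d_j$ then have density $\rho(t)=t^{\theta-1}e^{-t}/\Gamma(\theta)$. In this section and the next, $\gamma<1$, $\tau_n$ is a known lower bound on the spikes, and

$$\nu_i=\frac{n}{n-p+1}\,\hat\lambda_i .$$

A smoothed count of Poisson points has variance proportional to the expected number of points. We show that near zero each spike lowers this variance by the same amount, whatever its size.

> **Algorithm 1.** Variance matching.
>
> *Input:* $\nu_1,\dots,\nu_p$, $\theta$ and $\tau_n$. *Output:* an estimate of $K$.
>
> *Step 1.* Set $N=\min\{\log n,(\tau_nn^{1/\theta-1})^\theta\}$, $x=(N/p)^{1/\theta}$, $\ell=N^{1/4}$ and $\eta(y)=\ell/(p\rho(y))$. Compute
> $$\hat L(y)=\sum_{j=1}^p\frac{\eta(y)^2}{(\nu_j-y-\mathrm i\eta(y))^2},\qquad \hat V=\frac1x\int_x^{2x}|\hat L(y)|^2dy .$$
>
> *Step 2.* Output the integer nearest to $(\pi\ell-2\hat V)/(3\sin^2\pi\theta)$.

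**Remark (Connection to point scatterers).** This loss of variance is analogous to the correction that a point scatterer makes to the form factor of an integrable billiard, computed semiclassically by Rahav and Fishman (2002).

## 3 Gap matching for $1/2\le\theta<3/2$

Weaker spikes affect only unusually close pairs. Such a pair behaves like the spectrum of a $2\times2$ matrix whose off-diagonal entry is proportional to

$$\zeta_a=\sum_{k=1}^Ka_kZ_kZ_k' .$$

Here the $Z_k,Z_k'$ are independent standard normal variables and the $a_k$ are rescaled spikes. The law of $\zeta_a$ determines $K$. We compare the observed gaps with the curves

$$
\Psi_a(r)=\frac12\,\mathbb E\int_{\mathbb R}\Bigl(r-\sqrt{u^2+4\zeta_a^2}\Bigr)_+du,\qquad r>0,
$$

with $\zeta_a=0$ when $K=0$. Define $\bar m(y)$ to be $0$ if $\theta<1$, $\log_+(1/y)$ if $\theta=1$, and $1/(\theta-1)$ if $\theta>1$. Suppose that $K\le K_0$ and that the spikes lie in $[\tau_n,R\tau_n]$.

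> **Algorithm 2.** Gap matching.
>
> *Input:* $\nu_1,\dots,\nu_p$, $\theta$, $\tau_n$, $K_0$ and $R$. *Output:* an estimate of $K$.
>
> *Step 1.* Set $x_n=n^{-3/(4\theta)}$, $m_n=\bar m(x_n)$ and $s=[p(\tau_n^{-1}+m_n)]^{-1}$. Let $\mathcal I=[x_n,2x_n]$ if $\theta>1/2$, and $\mathcal I=[n^{-1.9},n^{-1.6}]$ if $\theta=1/2$. Compute
> $$\hat C(r)=\frac{\mathrm{Leb}\{y\in\mathcal I:\ [y,y+rs)\text{ contains at least two }\nu_i\}}{p^2s^2\int_{\mathcal I}\rho^2}.$$
>
> *Step 2.* Minimize $\int_0^\infty\min\{1,|\hat C(r)-\Psi_a(r)|\}e^{-r}dr$ over $0\le k\le K_0$ and $a\in[1,R]^k$. Output the minimizing $k$.

For every $\theta\in(1/2,3/2)$, the window $\mathcal I$ contains on the order of $n^{1/4}$ eigenvalues.

## 4 Theoretical properties

**Assumption 1.** The data are Gaussian with covariance (1). The frame $\Xi$ is uniformly distributed and independent of $D$. The shape $\theta$ is fixed and known, $\sigma^2=\theta$, and $p/n\to\gamma\in(0,\infty)$.

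For a general known $\sigma^2$, multiply all spike sizes by $\sigma^2/\theta$.

**Definition 1.** Fix $K_0\ge1$ and $R>1$. Let $\mathcal M(\tau_n)$ be the class of models with $0\le K\le K_0$ and all $\mu_k\in[\tau_n,R\tau_n]$. We say that $K$ is *estimable at level $\tau_n$* if some spectral estimator satisfies $\sup_{\mathcal M(\tau_n)}\mathbb P(\hat K\ne K)\to0$.

Let $\mathcal L_0$ be the joint law of the sample eigenvalues when $K=0$, and $\mathcal L_\mu$ their law when there is one spike of size $\mu$.

### 4.1 The polynomial regime

**Theorem 1 (Consistency of variance matching).** *Suppose Assumption 1 holds with $\gamma<1$ and $\theta<1$, and that $\tau_n/n^{1-1/\theta}\to\infty$. Uniformly over $K\le K_0$ and all spikes of size at least $\tau_n$,*

$$\hat V=\frac{\pi\ell}{2}-\frac32K\sin^2(\pi\theta)+o_{\mathbb P}(1).$$

*Hence Algorithm 1 returns $K$ with probability tending to one.*

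This theorem needs no upper bound on the spikes and no relation between their sizes.

**Theorem 2 (Consistency of gap matching).** *Suppose Assumption 1 holds with $\gamma<1$ and $1/2\le\theta<3/2$, and that $\tau_n/\tau_n^*\to\infty$. If $\theta<1$, suppose also that $\tau_n\le n^{1-1/\theta}\log n$. Then Algorithm 2 returns $K$ with probability tending to one, uniformly over $\mathcal M(\tau_n)$.*

The larger levels excluded when $\theta<1$ are covered by Theorem 1.

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds with $\theta<3/2$. If $\mu/\tau_n^*\to0$, then $\mathrm{TV}(\mathcal L_\mu,\mathcal L_0)\to0$.*

**Corollary 1 (Critical order).** *Suppose Assumption 1 holds with $\gamma<1$ and $\theta<3/2$. Then $K$ is estimable at level $\tau_n$ if $\tau_n/\tau_n^*\to\infty$, and is not estimable if $\tau_n/\tau_n^*\to0$.*

The proof of Theorem 3 splits the perturbation in two. The movement of the smallest population eigenvalues is absorbed by the randomness of $D$, through a change of variables. For the other eigenvalues, what remains after a first-order shift is absorbed by sampling noise.

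### 4.2 The logarithmic regime

**Theorem 4 (Critical constant).** *Suppose Assumption 1 holds, and that $\theta>3/2$ or $\gamma>1$. Fix $\delta\in(0,1)$.*

*(i) Let $\tau_n\le(1-\delta)\log p$. If $\mathcal L_0(B_n)\to0$, then $\inf_{\mu\in[\tau_n,R\tau_n]}\mathcal L_\mu(B_n)\to0$. In particular, $K$ is not estimable at level $\tau_n$.*

*(ii) If $\tau_n\ge(1+\delta)\log p$, then $K$ is estimable at level $\tau_n$.*

Part (ii) is a routine outlier argument. Part (i) shows that in this regime the logarithm in KML's conjecture cannot be removed by any use of the bulk or of the smallest eigenvalues.

**Remark (Models with $K\ge1$).** The lower bounds do not depend on allowing $K=0$. An extra spike in an independent uniform direction adds a bi-orthogonally invariant matrix to the data. It therefore acts on the sample eigenvalues through a Markov kernel, which preserves both total variation bounds and contiguity. Independent directions are orthogonal up to $O_{\mathbb P}(p^{-1/2})$. Adding $k$ spikes of size $(1+R)\tau_n/2$ thus gives the same obstruction for $k$ against $k+1$ spikes.

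## 5 Discussion

A perturbation of rank $K$ changes the eigenvalue counting function by at most $K$, which is why bulk quantiles are useful for fitting the noise. It can still change the local spacings enough to reveal $K$. In the gamma model with $\gamma<1$, this lowers the critical size from logarithmic to polynomially small as $\theta$ falls below $3/2$.

We do not determine the threshold on the boundary between the two regimes, namely $\theta=3/2$ with $\gamma\le1$, and $\gamma=1$ with $\theta<3/2$. We also do not address adaptation to unknown $(\sigma^2,\theta,\tau_n)$, although the lower bounds remain valid in that setting.

The two algorithms establish asymptotic limits, and we make no claim about moderate sample sizes. They rely on the independence and left tail of the $d_j$, and on delocalized eigenvectors. A spike along a coordinate axis changes one $d_j$ and creates no repulsion.

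## Appendix: Proofs

### A.1 Preliminaries

For uniform statements it suffices to treat an arbitrary sequence of parameters, and we may pass to subsequences. The constants $c,C>0$ may change between occurrences.

Let $G=\sqrt p\,\Xi$ have rows $g_j^\top$. Put $w_j=|g_j|^2$, $v_j=1+w_j$ and $A=\mathrm{diag}(\mu_k)/p$, so that $\Sigma=D+GAG^\top$. Realize $\Xi$ as $Z(Z^\top Z)^{-1/2}$, where $Z$ consists of the first $p$ rows of an infinite Gaussian array. Almost surely,

$$
\sum_jg_jg_j^\top=pI,\qquad \sup_p\frac1p\sum_jw_j^k<\infty\ \text{ for all }k,\qquad \frac1p\sum_j\delta_{g_j}\Rightarrow\mathcal N(0,I). \tag{3}
$$

We condition on such a sequence; dominated convergence removes the conditioning. By (3), $\max_jv_j=n^{o(1)}$.

Let $\omega(y)=y^{\min(\theta,3/2)-1}$ and $m_r(y)=\int_{|t-y|>r}\rho(t)(t-y)^{-1}dt$. For $0<r\le y/2$ and $k\ge2$,

$$
\begin{gathered}
|m_r(y)-\bar m(y)|\le C\omega(y),\qquad \int_{|t-y|>r}\frac{\rho(t)\,dt}{|t-y|^k}\le C_k\,\omega(y)r^{1-k},\\
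\int_{|t-y|>r}\frac{\rho(t)\,dt}{|t-y|}\le C\bigl[\omega(y)\log(y/r)+\bar m(y)\bigr].
\end{gathered}\tag{4}
$$

These follow from $\rho(t)+t|\rho'(t)|\le C\omega(t)$. On $|t-y|\le y/2$, pair the points $y\pm u$. Elsewhere rescale $t$ by $y$, first subtracting $1/t$ from the kernel of order one if $\theta>1$. For $\theta=1$, the range $2y<t<1$ produces the logarithm.

We repeatedly use Rosenthal's inequality: for independent $V_j$ and $k\ge2$,

$$\mathbb E\Bigl|\sum_j(V_j-\mathbb EV_j)\Bigr|^k\le C_k\Bigl[\sum_j\mathbb E|V_j|^k+\Bigl(\sum_j\mathbb E|V_j|^2\Bigr)^{k/2}\Bigr].$$

When $\gamma<1$, write $nS=\Sigma^{1/2}W\Sigma^{1/2}$ with $W$ a standard Wishart matrix, and set $I+E=(n-p+1)W^{-1}$. The $\nu_i$ are the roots of

$$\det\bigl(\Sigma-\nu(I+E)\bigr)=0. \tag{5}$$

The matrix $E$ is orthogonally invariant and independent of $\Sigma$. For a unit vector $u$, we have $1/(u^\top W^{-1}u)\sim\chi^2_{n-p+1}$. Polarization therefore gives

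$$
\mathbb EE_{ij}^2\le C/n,\qquad \mathbb P\bigl(\max_{i,j}|E_{ij}|>n^{-1/2}\log n\bigr)=O(n^{-3}). \tag{6}
$$

### A.2 Proof of Theorem 1

All estimates are uniform in $y\in[x,2x]$. Write $\eta=\eta(y)$, $z=y+\mathrm i\eta$ and $\phi_k(t)=(\eta/(t-z))^k$. The choice of $N$ gives $\ell\to\infty$, $\eta/x\asymp\ell^{-3}$ and $\tau_n\rho(y)\to\infty$.

*Step 1: removing the sampling noise.* Let $L=\mathrm{tr}\,\phi_2(\Sigma)$. By (5), the $1/\nu_i$ are the eigenvalues of $\Sigma^{-1}+\Sigma^{-1/2}E\Sigma^{-1/2}$. Since $\theta<1$, we have $\mathrm{tr}\,\Sigma^{-1}\le\mathrm{tr}\,D^{-1}=O_{\mathbb P}(p^{1/\theta})$. By (6) and orthogonal invariance,

$$\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F=O_{\mathbb P}(p^{1/\theta}n^{-1/2}).$$

The derivative of $u\mapsto\phi_2(1/u)$ has modulus $2\eta^2u/|1-zu|^3\le2u|z|^3/\eta$. The Hoffman–Wielandt and Cauchy–Schwarz inequalities now give

$$\sup_y|\hat L-L|=O_{\mathbb P}\bigl(x^3\eta^{-1}p^{2/\theta}n^{-1/2}\bigr)=O_{\mathbb P}\bigl(N^{1+2/\theta}n^{-1/2}\bigr).$$

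As $N\le\log n$, it suffices to prove the expansion with $L$ in place of $\hat L$.

*Step 2: linearization.* Put $L_0=\sum_j\phi_2(d_j)$, $F_k=\ell^{-1}\sum_jg_jg_j^\top\phi_k(d_j)$ and $B=(\eta/\ell)A^{-1}+F_1$. Differentiate twice the logarithm of

$$\det(\Sigma-z)=\det(D-z)\,\det A\,\det\bigl(A^{-1}+G^\top(D-z)^{-1}G\bigr).$$

This gives

$$L-L_0=-2\,\mathrm{tr}(B^{-1}F_3)+\mathrm{tr}\bigl[(B^{-1}F_2)^2\bigr].\tag{7}$$

Also $|L-L_0|\le4K$. Indeed, the counting functions of $\Sigma$ and $D$ differ by at most $K$, and $\phi_2$ has total variation $4$.

The transform $\int\rho(t)(t-z)^{-1}dt$ equals $\Gamma(1-\theta)(-z)^{\theta-1}e^{-z}$ plus an entire function. By (3), it follows that

$$\mathbb EF_1\to\beta I,\quad\text{where }\beta=\pi(\mathrm i-\cot\pi\theta),\qquad \mathbb EF_2,\ \mathbb EF_3=O(\ell^{-3}),\qquad\mathbb EL_0=O(\ell^{-2}).$$

Moreover $\|(\eta/\ell)A^{-1}\|\le1/(\tau_n\rho(y))\to0$. Since $|\phi_1|\le1$ and $p\,\mathbb E|\phi_1(d_1)|^2\le C\ell$, Rosenthal's inequality shows that $F_k-\mathbb EF_k=O(\ell^{-1/2})$ in every $L^q$.

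Thus $\|B-\beta I\|\le|\beta|/2$ outside an event of probability $O(\ell^{-4})$. When this inequality holds, the right side of (7) differs from $-2\beta^{-1}\mathrm{tr}F_3$ by at most $C(\|B-\beta I\|\|F_3\|+\|F_2\|^2)$. Otherwise we use $|L-L_0|\le4K$. Consequently,

$$
\|L-L_1\|_{L^2}=o(\ell^{-1/2}),\qquad L_1=\sum_jb_j,\qquad b_j=h_j(d_j)-\mathbb Eh_j(d_j),\qquad h_j=\phi_2-\frac{2w_j}{\beta\ell}\phi_3 .
$$

Since $\|L_1\|_{L^2}=O(\ell^{1/2})$, we obtain $\mathbb E\bigl||L|^2-|L_1|^2\bigr|\to0$.

*Step 3: mean and variance.* Substitute $t=y+\eta u$. Replacing $\rho(t)$ by $\rho(y)$ costs a relative error $O(\eta/x)$. We have $\sum_jw_j=pK$ and

$$\int\frac{du}{(1+u^2)^2}=\frac\pi2,\qquad\int\frac{du}{(u-\mathrm i)^3(u+\mathrm i)^2}=\frac{3\pi\mathrm i}8 .$$

Therefore

$$\mathbb E|L_1|^2=\frac{\pi\ell}2-4K\,\mathrm{Re}\frac{3\pi\mathrm i}{8\beta}+o(1)=\frac{\pi\ell}2-\frac32K\sin^2(\pi\theta)+o(1).$$

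By independence, the covariance of $|L_1(y)|^2$ and $|L_1(y')|^2$ is at most

$$\sum_j\mathbb E|b_j(y)b_j(y')|^2+2\Bigl(\sum_j\mathbb E|b_j(y)b_j(y')|\Bigr)^2\le\frac{C\ell^2}{(1+|y-y'|/\eta)^2}+\frac{C\ell^2}p .$$

Here we used $|b_j|\le Cv_j(|\phi_2(d_j)|+\ell/p)$, and the fact that $d_j$ is at least $|y-y'|/2$ away from one of $y,y'$. Hence $x^{-1}\int_x^{2x}|L_1|^2dy$ has variance $O(\ell^2\eta/x)=O(1/\ell)$. ∎

### A.3 Proof of Theorem 2

Set $a_k=(\tau_n^{-1}+m_n)/(\mu_k^{-1}+m_n)\in[1,R]$. We may assume that $K$ is constant and that $a$ converges. Put $\epsilon=\epsilon(y)=ps\rho(y)$ and $\kappa=y/(s\sqrt n)$. Uniformly on $\mathcal I$, for large $n$,

$$
\frac1n\le\epsilon\to0,\qquad\kappa\to0,\qquad\frac sy\le\epsilon,\qquad py(\rho(y)+m_n)\le n^{1/2-c},\qquad\frac1s\int_{\mathcal I}\epsilon^2\to\infty. \tag{8}
$$

For $\theta>1/2$, these follow from $py\rho(y)\asymp n^{1/4}$ and

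$$\kappa^{-1}\asymp n^{1/4}\epsilon\asymp s^{-1}\int_{\mathcal I}\epsilon^2\asymp ps/\tau_n^*\to\infty.$$

The fourth bound in (8) uses $\theta<3/2$. The limit $\epsilon\to0$ uses the upper bound on $\tau_n$ if $\theta<1$, and $psm_n\le1$ if $\theta\ge1$. For $\theta=1/2$, use $s=n^{-2+o(1)}$ and $\int_{\mathcal I}\rho^2\asymp\log n$.

Fix $r>0$. We first show that $\hat C(r)-\Psi_a(r)\to0$ in probability.

*Step 1: distant coordinates.* Fix $y\in\mathcal I$ and let $\ell=\epsilon^{-1/10}$, so that $\ell s=o(y)$. Let $P=\{j:|d_j-y|\le\ell s\}$ and $Q=P^c$. Then

$$\mathbb E\binom{|P|}3\le C(\ell\epsilon)^3=o(\epsilon^2).\tag{9}$$

Condition on $P$, with $|P|\le2$. The $d_j$ with $j\in Q$ remain independent. For $t\in\{y,y+rs\}$, put $V_0=(D_Q-t)^{-1}$ and $T=\sum_{j\in Q}v_j/|d_j-t|$.

By (3) and (4), the matrix $sG_Q^\top V_0G_Q$ has mean $psm_nI+o(1)$. Its $k$th central moment is at most $C_k[\epsilon\ell^{1-k}+(\epsilon/\ell)^{k/2}]\le C_k\ell^{-k}$. Taking $k=60$, it lies within $\ell^{-1/2}$ of its mean with probability $1-O(\epsilon^3)$.

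The summands of $sT$ are at most $n^{o(1)}/\ell$, and its mean is at most $C(\epsilon\log n+psm_n)$. By Bernstein's inequality, $sT\le n^{o(1)}(psm_n+1/\ell)$ with probability $1-O(n^{-3})$. By (8), $\kappa psm_n\le n^{-c}$ and $\kappa/\ell\le(\kappa\epsilon)^{1/10}\le n^{-c}$.

So, with conditional probability $1-O(\epsilon^3)$, the entrywise bound in (6) holds and

$$sG_Q^\top V_0G_Q=psm_nI+o(1),\qquad sT\le n^{o(1)},\qquad yT/\sqrt n\le n^{-c}.\tag{10}$$

*Step 2: reduction to a $2\times2$ matrix.* On this event, $\|t|V_0|^{1/2}E_{QQ}|V_0|^{1/2}\|_F\le n^{-c}$. Thus $D_Q-t-tE_{QQ}$ has the same inertia as $D_Q-t$, and its inverse is

$$V=|V_0|^{1/2}\bigl(\mathrm{sgn}\,V_0+O(n^{-c})\bigr)|V_0|^{1/2}.$$

We have $\||V_0|^{1/2}G_Q\|^2\le T$ and $\||V_0|^{1/2}E_{QP}\|^2\le Tn^{-1+o(1)}$. Hence (10) gives

$$
s(A^{-1}+G_Q^\top VG_Q)=\mathrm{diag}(a)^{-1}+o(1),\qquad tE_{PQ}VG_Q=o(1),\qquad t^2E_{PQ}VE_{QP}=o(s).
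$$

By (5), the matrix

$$\begin{pmatrix}D-t-tE&G\\G^\top&-A^{-1}\end{pmatrix}$$

has $K+\#\{\nu_i<t\}$ negative eigenvalues. Take Schur complements, eliminating first $Q$ and then the last block, which is still negative definite. Writing $n_-$ for the number of negative eigenvalues, we get

$$
\#\{\nu_i<t\}=\#\{j\in Q:d_j<t\}+n_-(H_P-t+\mathcal R_t),\qquad H_P=D_P+sG_P\,\mathrm{diag}(a)\,G_P^\top. \tag{11}
$$

The remainder satisfies $\|\mathcal R_t\|\le s\varrho_P$, where $\varrho_P=\delta_n\sum_{j\in P}v_j+2y\|E_{PP}\|/s$ and $\delta_n\to0$ is deterministic. The first count on the right of (11) is the same for both values of $t$. In particular, $[y,y+rs)$ contains at most $|P|$ of the $\nu_i$.

*Step 3: counting pairs.* Let $\chi(y)$ indicate that this interval contains at least two $\nu_i$. Let $\chi_0(y)$ be the number of pairs $\{i,j\}\subset P$ for which it contains both eigenvalues of $H_{\{i,j\}}$.

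Consider symmetric $2\times2$ matrices with a given off-diagonal entry $\zeta$. The diagonals for which both eigenvalues lie in a given interval of length $r$ form a set of area

$$\int\bigl(r-\sqrt{u^2+4\zeta^2}\bigr)_+du.\tag{12}$$

This area is at most $r^2$, and its derivative in $r$ is at most $2r$.

Suppose $P=\{i,j\}$ and (11) holds. Then $\chi\ne\chi_0$ only if the spectrum of $H_P$ lies in the interval enlarged by $s\varrho_P$ at each end, but not in the interval shrunk by that amount. For a fixed pair, $\varrho_{\{i,j\}}$ is independent of $D$. So (6), (8), (9) and (12) give

$$
\mathbb E|\chi-\chi_0|\le o(\epsilon^2)+Cs^2\rho(y)^2\sum_{i<j}\mathbb E\bigl[\varrho_{\{i,j\}}(r+\varrho_{\{i,j\}})\bigr]=o(\epsilon^2).
$$

For all but $o(p^2)$ pairs we have $R(w_i+w_j)+r\le\ell$, and then the condition on $H_{\{i,j\}}$ already forces $\{i,j\}\subset P$. Hence (3) and (12) give $\mathbb E\chi_0=\epsilon^2(\Psi_a(r)+o(1))$.

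Write $\int_{\mathcal I}\chi_0=\sum_{i<j}q_{ij}$, where $q_{ij}\in[0,rs]$ depends only on $(d_i,d_j)$. We have $\sum_k\mathbb E[q_{ik}\mid d_i]\le Cs\sup_{\mathcal I}\ell\epsilon\le Cs$. Only pairs that share an index are correlated, so

$$\mathrm{Var}\int_{\mathcal I}\chi_0\le Cs\int_{\mathcal I}\epsilon^2.$$

The last limit in (8) now yields $\hat C(r)-\Psi_a(r)\to0$ in probability.

*Step 4: identification.* For $t>0$, integration by parts gives

$$\int_0^\infty\Psi_a(r)\,\partial_r^2e^{-tr^2}\,dr=\tfrac12\sqrt{\pi/t}\;\mathbb Ee^{-4t\zeta_a^2}.$$

So $\Psi_a$ determines the law of the symmetric variable $\zeta_a$. Its characteristic function $\prod_k(1+a_k^2t^2)^{-1/2}$ decays like $t^{-K}$. The sets $\{\Psi_a:a\in[1,R]^k\}$, $0\le k\le K_0$, are therefore disjoint. They are compact in the metric of Algorithm 2, and hence a positive distance apart. By dominated convergence, the distance between $\hat C$ and the true $\Psi_a$ tends to zero in probability. ∎

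### A.4 Two tools for the lower bounds

Let $\mathcal Q_b$ be the law of the sample eigenvalues when the population eigenvalues are $b_1,\dots,b_p$. It depends neither on their order nor on the eigenvectors. Put $\mathcal D(\lambda,b)=n\sum_j(\lambda_j/b_j-1)^2$.

The likelihood ratio of $\mathcal N(0,1+u)$ to $\mathcal N(0,1)$ has second moment $(1-u^2)^{-1/2}$. Taking products and passing to the eigenvalues, we find that whenever $\mathcal D=\mathcal D(\lambda,b)\le n/2$,

$$
\mathrm{TV}(\mathcal Q_\lambda,\mathcal Q_b)\le(e^{\mathcal D}-1)^{1/2},\qquad\mathcal Q_\lambda(B)\le e^{\mathcal D/2}\,\mathcal Q_b(B)^{1/2}. \tag{13}
$$

Now let $K=1$, so that $\sum_jw_j=p$. The eigenvalues of $\Sigma$ are the zeros of

$$f(y)=\frac p\mu+\sum_i\frac{w_i}{d_i-y}.$$

This function increases between its poles. It has one zero in each gap between them and one zero above the largest. Let $\lambda_j^+$ and $\lambda_j^-$ be the nearest zeros to the right and left of $d_j$, and put

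$$f_j(y,r)=\frac p\mu+\sum_{i\ne j}\frac{w_i\,1\{|d_i-y|>r\}}{d_i-y}.$$

If $\lambda_j^+>d_j+r$, then $(d_j,d_j+r]$ contains no pole and $f(d_j+r)<0$. Dropping positive terms, and arguing symmetrically on the left, gives

$$
\lambda_j^+>d_j+r\ \Rightarrow\ f_j(d_j+r,r)<\frac{w_j}r,\qquad
\lambda_j^-<d_j-r\ \Rightarrow\ f_j(d_j-r,r)>-\frac{w_j}r. \tag{14}
$$

Let $m_*=1/(\theta-1)$ if $\theta>1$, and $m_*=0$ otherwise. From here on,

$$s=[p(\mu^{-1}+m_*)]^{-1},\qquad\epsilon=\epsilon(x)=ps\,\omega(x),\qquad e_j=\lambda_j^+-d_j-sw_j .$$

**Lemma A.1.** *There are constants $\epsilon_0,C>0$ such that the following holds for large $n$. Suppose $x\ge sn^{1/5}$ and $\epsilon(x)\le\epsilon_0$. If $\theta=1$, suppose also that $\mu\bar m(x)^2\le1$. Then*

$$\mathbb E\bigl[\min(|e_j|,x/4)^2\mid d_j=x\bigr]\le Cv_j^3s^2\epsilon(x).$$

*Proof.* Let $L=4v_j$, so that $Ls=o(x)$, and let $\Delta=(\lambda_j^+-x)/s$. For $y\in[x,2x]$ and $L\le t\le x/(2s)$, set $Z(y,t)=sf_j(y,ts)-1$. Its mean is

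$$s(p-w_j)\bigl(m_{ts}(y)-m_*\bigr)-sw_jm_* .$$

When $\theta>1$ we have $s\le C/p$ and $\epsilon\ge cps^{3/2}\ge cs^2w_j^2$. So (4) and Rosenthal's inequality give, for every $\theta$,

$$|\mathbb EZ|\le C\sqrt\epsilon,\qquad\mathrm{Var}\,Z\le C\epsilon/t,\qquad\mathbb E|Z-\mathbb EZ|^6\le C\epsilon t^{-3}.$$

By (14), $\Delta>t$ implies $Z(x+ts,t)<-3/4$. For small $\epsilon_0$, it follows that $\mathbb P(\Delta>t)\le C\epsilon t^{-3}$. The event $\{\Delta>L\}$ therefore contributes at most $Cs^2\epsilon$.

Next define

$$Z^*=|Z(x,L)|+Ls^2\sum_{i\ne j}\frac{w_i\,1\{|d_i-x|>Ls\}}{(d_i-x)^2}.$$

By (4), $\mathbb E(Z^*)^2\le C\epsilon$. Let $\mathcal A$ be the event that $Z^*\le1/2$ and no other $d_i$ lies within $Ls$ of $x$. Then $\mathbb P(\mathcal A^c)\le CL\epsilon$. On $\mathcal A$,

$$|sf(x+ts)+w_j/t-1|\le Z^*\qquad\text{for }0<t\le L/2 .$$

Hence $\Delta<L/2$ and $|\Delta-w_j|\le LZ^*$ on $\mathcal A$. On $\mathcal A^c\cap\{\Delta\le L\}$ we have $|\Delta-w_j|\le L$. Adding the three contributions proves the lemma. ∎

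### A.5 Proof of Theorem 3

By (2), $\mu=o(n^{1-1/\theta})$ and $\mu=o(n^{1/2-3/(4\theta)})$. In particular $ps\sim\mu$. Let $x_n=n^{-3/(4\theta)}$ and $P=\{j:d_j\le x_n\}$, and define

$$\Phi_j(d)=\lambda_j^+\quad(j\in P),\qquad\Phi_j(d)=d_j+sw_j\quad(j\notin P).$$

By (13), it suffices to prove two claims: that $\mathcal D(\lambda^+,\Phi(d))\to0$ in probability, and that the laws of $\Phi(d)$ and $d$ are at total variation distance $o(1)$.

*Step 1: the first claim.* With probability tending to one, all $d_j\le2\log p$. On $[x_n,2\log p]$ we have $x/s\ge c\sqrt n$ and $\epsilon(x)\to0$ uniformly, and Lemma A.1 applies. Thus

$$
\mathbb E\sum_{j:\,x_n<d_j\le2\log p}n\min\Bigl(\frac{|e_j|}{d_j},\frac14\Bigr)^2\le C\mu^3\int_{x_n}^\infty x^{2\theta-4}dx\le C\Bigl(\frac\mu{n^{1/2-3/(4\theta)}}\Bigr)^3\to0 .
$$

*Step 2: a good set.* Fix a small $\delta>0$ and put $\beta_{ij}=sv_iv_j/|d_i-d_j|$. Let $\mathcal G$ be the set of $d$ satisfying

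- (a) $\sum_{j\in P}\sum_{i\ne j}\beta_{ij}^2\le\delta^2$;
- (b) $\sum_{i\ne j}sw_i/|d_i-d_j|\le\delta$ for all $j\in P$;
- (c) $\sum_jsv_j(1+1/d_j)\le\delta$;
- (d) $|d_j-x_n|>2sv_j$ for all $j$.

We show that $\mathbb P(\mathcal G)\to1$. Let $x_-=c_0n^{-1/\theta}$, so that $s=o(x_-)$. The event $\min_jd_j<x_-$ has probability at most $Cc_0^\theta$. We discard it and let $c_0\to0$ at the end. By (4), in each of the three cases of (2),

$$
\mathbb E\sum_{j:\,x_-\le d_j\le x_n}\ \sum_{i\ne j}\min(1,\beta_{ij}^2)\le Cp^2s\int_{x_-}^{x_n}x^{2\theta-2}dx\le C_{c_0}\frac\mu{\tau_n^*}\to0. \tag{15}
$$

This gives (a).

For (b), truncate each summand at one, which changes nothing when (a) holds. Given $d_j=x\in[x_-,x_n]$, the truncated sum has mean at most $Cps[\omega(x)\log(x/s)+\bar m(x)]$. This is $O(ps^\theta)$ if $\theta<1$ and $O(\mu\log(p/\mu))$ otherwise, so it tends to zero. Its variance is at most $\sum_i\mathbb E[\min(1,\beta_{ij}^2)\mid d_j]$. Chebyshev's inequality, a union bound over $j$, and (15) give (b).

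The sum in (c), restricted to $d_j\ge x_-$, has mean $O(sp^{1/\theta}+sp\log p)=o(1)$. Finally, (d) fails with probability at most $C\epsilon(x_n)=o(1)$.

*Step 3: change of variables.* Fix $d\in\mathcal G$. Consider the box of vectors $\tilde d$ that agree with $d$ outside $P$ and satisfy $|\tilde d_j-d_j|\le2sw_j$ on $P$. If $j\in P$ and $|y-\tilde d_j|\le2sw_j$, then (a) gives $|\tilde d_i-y|\ge|d_i-d_j|/2$ for all $i\ne j$. By (b), the function $f$ built from $\tilde d$ is positive at $\tilde d_j+2sw_j$. Hence

$$0<\lambda_j^+(\tilde d)-\tilde d_j<2sw_j .\tag{16}$$

By implicit differentiation, the derivatives $\partial\lambda_j^+/\partial\tilde d_i$, $1\le i\le p$, are proportional to $w_i/(\tilde d_i-\lambda_j^+)^2$ and sum to one. By (16), those with $i\ne j$ sum to at most $16\sum_{i\ne j}\beta_{ij}^2$. So the Jacobian $J$ of $\tilde d_P\mapsto\lambda_P^+$ satisfies $\sum_{i,j}|(J-I)_{ji}|\le32\delta^2$ throughout the box. This map is therefore injective on the box, and $\det J=1+O(\delta^2)$.

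Suppose two points of $\mathcal G$ have the same image under $\Phi$. By (d) and (16), they have the same set $P=\{j:\Phi_j\le x_n\}$, and each lies in the box of the other. They must coincide, so $\Phi$ is injective on $\mathcal G$.

The full Jacobian of $\Phi$ is block triangular, with determinant $\det J$. By (c) and (16), $\prod_j\rho(\Phi_j(d))/\rho(d_j)=e^{O(\delta)}$. Changing variables, for every Borel set $B$,

$$\mathbb P(\Phi(d)\in B,\ d\in\mathcal G)\le e^{C\delta}\,\mathbb P(d\in B).$$

Letting $n\to\infty$ and then $\delta\to0$ proves the second claim. ∎

### A.6 Proof of Theorem 4

**Part (i).** We may assume that $\tau_n$ either diverges or is bounded. Steps 1–5 treat the first case.

*Step 1: a prior and a matching.* Let $m(y)=\lim_{r\downarrow0}m_r(y)$. For large $y$, the range $t>y/2$ contributes exponentially little to $m$ and $m'$. So for $y$ above some constant $y_0$, and for $r\le1$ and $k\ge2$,

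$$
\begin{gathered}
m(y)=-y^{-1}-\theta y^{-2}+O(y^{-3}),\qquad m'(y)\asymp y^{-2},\qquad|m_r(y)-m(y)|\le C\rho(y),\\
\int_{|t-y|>r}\frac{\rho(t)\,dt}{|t-y|^k}\le C_k\bigl[\rho(y)r^{1-k}+y^{-k}\bigr].
\end{gathered}\tag{17}
$$

Draw $U$ uniformly from $\mathcal J=[\tau_n+\theta+1,\tau_n+\theta+2]$, and set $\mu=-1/m(U)=U-\theta+o(1)$. Then $\mu\in[\tau_n,R\tau_n]$ for large $n$. For $y\ge y_0$, the number $\mu^{-1}+m(y)$ has the sign of $y-U$, and

$$h(y):=|\mu^{-1}+m(y)|\asymp\frac{|y-U|}{yU}.$$

Such a sign change inserts one extra eigenvalue near $U$, as in Theorem 4.4 of Aizenman, Shamis and Warzel (2015). We need a quantitative version.

Fix a small constant $x_->0$ and a large constant $x_+>y_0+1$. Let $\Omega$ be the event that $d_1\in[x_-,x_+]$ and $\max_jd_j\le2\log p$. On $\Omega$, label the eigenvalues of $\Sigma$ as follows:

- $\lambda_1$ is the zero of $f$ in the gap, possibly unbounded, that contains $U$;
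- for $j\ge2$, $\lambda_j=\lambda_j^-$ if $d_1<d_j<U$, and $\lambda_j=\lambda_j^+$ otherwise.

Every eigenvalue receives exactly one label. Put $b_1=U$. For $j\ge2$, put $b_j=d_j+sw_j$ if $\theta>3/2$, and $b_j=d_j$ otherwise.

*Step 2: the vector $b$ is almost a null sample.* If $\theta>3/2$, then $s\le C/p$. The squared Hellinger distance between $\rho$ and its translate by $u\le1$ is then at most

$$Cu^\theta+Cu^2\int_u^\infty(1+t^{-2})\rho(t)\,dt\le Cu^{3/2}.$$

Since $\sum_j(sw_j)^{3/2}\to0$, the shifts cost $o(1)$ in total variation, uniformly in $U$.

After a random permutation, $(U,d_2,\dots,d_p)$ has likelihood ratio $p^{-1}\sum_j1\{d_j\in\mathcal J\}/\rho(d_j)$ with respect to a null sample. Its variance is at most $1/(p\min_{\mathcal J}\rho)$, which tends to zero because $\tau_n\le(1-\delta)\log p$. Hence

$$\mathbb E\,\mathcal Q_b(B_n)=\mathcal L_0(B_n)+o(1)\to0.\tag{18}$$

*Step 3: coordinates away from zero.* We show that on $\Omega$ the indices with $d_j\ge x_-$ contribute $O_{\mathbb P}(1)$ to $\mathcal D(\lambda,b)$. For $j\ge2$, let $\Delta_j=|\lambda_j-d_j|$. The shifts may be ignored here, since $n\sum_{j\geq2}(b_j-d_j)^2=O(1)$. It is enough to bound expectations with $\Delta_j$ truncated at a constant, because an active truncation would contribute at least $cn/\log^2p$.

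If $d_j\in[x_-,x_+]$, then $\Delta_j>r$ requires an interval of length $r$ next to $d_j$ with no pole. For $r\le x_-/2$, this has probability at most $2e^{-cpr}$. These indices contribute $O_{\mathbb P}(1)$.

Now condition on $U$ and on $d_j=x>x_+$. Let $r\le1$, and let $y=x\pm r$ lie on the side of $x$ away from $U$. We claim that

$$
\mathbb P(\Delta_j>r,\ \Omega)\le\frac{Cv_j^3}{[pr(\rho(x)+h(y))]^3}+\min\Bigl\{e^{-cp\rho(x)r},\ \frac C{(1+\sqrt p\,xh(y))^6}\Bigr\}. \tag{19}
$$

The empty interval always gives the bound $e^{-cp\rho(x)r}$. This proves (19) unless $h(y)\ge C_1[\rho(x)+v_j/(pr)]$, for a large constant $C_1$. In the remaining case, (14) and (17) force $f_j(y,r)$ to deviate from its mean by at least $ph(y)/2$. By Rosenthal's inequality, this has probability at most

$$C\,\frac{p\rho(x)r^{-5}+(p\rho(x)/r)^3+p^3x^{-6}}{(ph(y))^6}\le\frac C{(prh(y))^3}+\frac C{(\sqrt p\,xh(y))^6}.$$

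Combining this with the empty-interval bound proves (19).

We have $h(y)\ge h(x)$ and $xh(y)\asymp(|x-U|+r)/U$. Taking a geometric mean, the minimum in (19) is at most $C(p\rho(x)r)^{-1}(1+\sqrt p\,xh(y))^{-3}$. Integrating against $2r\,dr$ gives

$$
\mathbb E[\min(\Delta_j,1)^2;\,\Omega]\le\frac{Cv_j^2}{p^2(\rho(x)+h(x))^2}+\frac{CU}{p^{3/2}\rho(x)}\Bigl(1+\frac{\sqrt p\,|x-U|}U\Bigr)^{-2}.
$$

Multiply by $n\rho(x)/x^2$, integrate in $x$, and sum over $j$. The result is at most

$$
C\int_{x_+}^\infty\frac{\rho(x)\,dx}{(x\rho(x)+|x-U|/U)^2}+C\sqrt p\,U\int_{x_+}^\infty\frac{dx}{x^2(1+\sqrt p\,|x-U|/U)^2}=O(1).
$$

For the first integral, use $\rho(x)\asymp\rho(U)$ when $|x-U|\le1$, and $U/|x-U|\le1+x$ elsewhere. For the second, split at $U/2$.

The same argument gives (19) for each one-sided deviation of $\lambda_1$ from $U$, with $x=U$ and no excluded index. For $r=tU/\sqrt p$ and fixed $t$, the bound is $Ct^{-6}$. So $n(\lambda_1/U-1)^2=O_{\mathbb P}(1)$ as well.

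*Step 4: small coordinates when $\theta>3/2$.* With probability tending to one, $\min_jd_j\ge n^{-2/3}$. Also $\epsilon(x)\le Cx^{1/2}$, so Lemma A.1 applies on $[n^{-2/3},x_-]$ when $x_-$ is small. The expected truncated contribution of these indices to $\mathcal D(\lambda,b)$ is at most

$$C\int_0^{x_-}x^{\theta-1}x^{1/2}x^{-2}\,dx<\infty.$$

Thus $\mathcal D(\lambda,b)=O_{\mathbb P}(1)$ on $\Omega$. By (13) and (18),

$$\limsup_n\mathbb E\,\mathcal L_\mu(B_n)\le\mathbb P(d_1\notin[x_-,x_+]).$$

The right side can be made arbitrarily small.

*Step 5: small coordinates when $\theta\le3/2$ and $\gamma>1$.* Let $P=\{j:d_j<x_-\}$. Obtain $\tilde\lambda$ from $\lambda$ by replacing $\lambda_j$ with $d_j$ for $j\in P$. Steps 2 and 3 and (13) give $\mathcal Q_{\tilde\lambda}(B_n)\to0$ in probability on $\Omega$. It remains to compare $\mathcal Q_\lambda$ with $\mathcal Q_{\tilde\lambda}$.

Fix $x_0>0$ with $\gamma\,\mathbb P(d_1\ge x_0)>1$, and take $x_-<x_0/2$. Let $Q=\{j\ge2:d_j\ge x_0\}$. On $\Omega$, outside an event of vanishing probability, $|Q|\ge(1+c)n$ and $\lambda_j\ge x_0/2$ for all $j\in Q$.

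The nonzero sample eigenvalues are those of $n^{-1}\sum_j\lambda_jy_jy_j^\top$, with independent $y_j\sim\mathcal N(0,I_n)$. Condition on the $y_j$ with $j\notin Q$. Put $Y=(y_j)_{j\in Q}$, $\Lambda=\mathrm{diag}(\lambda_j)_{j\in Q}$ and $M=\sum_{j\in P}\Delta_jy_jy_j^\top$. Along the vector field

$$V(Y)=\tfrac12M(YY^\top)^{-1}Y\Lambda^{-1},$$

the derivative of $Y\Lambda Y^\top$ is $M$. For smooth compactly supported $\varphi$ with $|\varphi|\le1$, Gaussian integration by parts and the $L^2$ bound on the divergence (Nualart, 2006, Proposition 1.3.1) give

$$\Bigl|\frac d{dt}\mathbb E\varphi(Y\Lambda Y^\top+tM)\Bigr|^2\le\mathbb E\|V\|_F^2+\mathbb E\|\nabla V\|_{HS}^2 .$$

Let $\varsigma$ be the smallest singular value of $Y$. Direct differentiation gives $\|V\|_F\le C\|M\|_F/\varsigma$ and $\|\nabla V\|_{HS}\le C\sqrt p\,\|M\|_F/\varsigma^2$. With $q=|Q|$, Proposition 10.4 of Halko, Martinsson and Tropp (2011) states that, for $t\ge1$,

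$$\mathbb P\bigl(\varsigma^{-1}\ge te\sqrt q/(q-n+1)\bigr)\le t^{-(q-n+1)}.$$

So $\mathbb E\varsigma^{-4}\le Cn^{-2}$, and translation by $M$ costs at most $C\|M\|_F/\sqrt n$ in total variation. Since $\mathbb E\|M\|_F^2\le Cn^2\sum_{j\in P}\Delta_j^2$,

$$\mathrm{TV}(\mathcal Q_\lambda,\mathcal Q_{\tilde\lambda})^2\le Cn\sum_{j\in P}\min(\Delta_j,1)^2,$$

where $C$ does not depend on $x_-$. The truncation is allowed because total variation is at most one.

Given $d_j=x<x_-$, the empty-interval bound is $\mathbb P(\lambda_j^+-d_j>r)\le\exp(-cprx^{(\theta-1)_+})$ for $r\le1$. The expectation over $\Omega$ of the last display is therefore at most $C\int_0^{x_-}x^{-|\theta-1|}dx$. Let $n\to\infty$, and then $x_-\to0$ and $x_+\to\infty$.

*Step 6: bounded $\tau_n$.* Take any $\mu\in[\tau_n,R\tau_n]$ and omit $U$. For every $j$, including $j=1$, set $\lambda_j=\lambda_j^+$ and define $b_j$ by the rule used above for $j\ge2$. For large $x_+$ we have $\mu^{-1}+m(y)\ge c$ on $[x_+,\infty)$. Then (19) is at most $Cv_j^3(pr)^{-3}$, and the conclusion of Step 3 follows at once. Step 2 needs only the Hellinger bound, and Steps 4 and 5 are unchanged.

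**Part (ii).** The data matrix is $YD^{1/2}$ plus a matrix of rank $K$, where $Y$ is now an $n\times p$ standard Gaussian matrix. We use the Chevet–Gordon bound $\mathbb E[\|YD^{1/2}\|\mid D]\le\sqrt{n\max_jd_j}+\sqrt{\mathrm{tr}D}$, Gaussian concentration, and $\max_jd_j=(1+o_{\mathbb P}(1))\log p$. Together they give $\hat\lambda_{K+1}\le(1+o_{\mathbb P}(1))\log p$.

For $K\ge1$, we also have $\hat\lambda_K\ge\lambda_{\min}(\Xi^\top S\,\Xi)\ge(1-o_{\mathbb P}(1))\mu_K$. Counting the eigenvalues above $(1+\delta/2)\log p$ therefore recovers $K$. ∎

## References

Aizenman, M., M. Shamis and S. Warzel (2015). Resonances and partial delocalization on the complete graph. *Annales Henri Poincaré* 16. arXiv:1405.3951.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

Bogomolny, E., U. Gerland and C. Schmit (2001). Singular statistics. *Physical Review E* 63.

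Ding, X., Y. Hu and J. Xie (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

Ding, X., J. Xie, L. Yu and W. Zhou (2023). Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications. arXiv:2303.03532.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Annals of Statistics* 45.

Dobriban, E. and A. B. Owen (2019). Deterministic parallel analysis: an improved method for selecting factors and principal components. *Journal of the Royal Statistical Society B* 81.

Fan, J., J. Guo and S. Zheng (2022). Estimating number of factors by adjusted eigenvalues thresholding. *Journal of the American Statistical Association* 117.

Halko, N., P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Annals of Statistics* 29.

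Ke, Z. T., Y. Ma and X. Lin (2020). Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. arXiv:2006.00436.

Landa, B., T. T. C. K. Zhang and Y. Kluger (2021). Biwhitening reveals the rank of a count matrix. arXiv:2103.13840.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41.

Rahav, S. and S. Fishman (2002). Spectral statistics of rectangular billiards with localized perturbations. *Nonlinearity* 15. arXiv:nlin/0111061.

Šeba, P. (1990). Wave chaos in singular quantum billiard. *Physical Review Letters* 64.

Zeng, P., Y. Zeng and L. Zhu (2026). Missingness-adaptive factor identification in high-dimensional data. arXiv:2604.18497.
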